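# When Improving Updates Destabilize Federated Value Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that learn a value function over a costly network can save communication by sending a gradient only when it lowers the current regression loss. This paper asks whether that test is safe once the regressions are chained into value iteration. Even with on-policy data and linear features, the exact test can turn a convergent algorithm into an exponentially divergent one. When features may also depend on an independent auxiliary state, the test is safe for all features if and only if the Markov chain is reversible with nonnegative spectrum. The exact worst-case rate is obtained for every chain in terms of its numerical range. Divergence also occurs with arbitrarily small stepsizes on a stable linear Gaussian system. In contrast, a biased estimate of the test is stable on every chain when the steps are small.

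## I. Introduction

Robots, vehicles and industrial sensors increasingly learn from local data while sharing a model through a server. Their links are limited, so it is attractive to let each device decide whether an update is worth sending. In static learning problems, this decision has been based on the change in the gradient [2], on its norm [3], or on the decrease in loss that it produces [4]. The last criterion is also used to screen out faulty workers [5]. When computed exactly it appears safe, because the loss can never go up.

Reinforcement learning differs in that each regression target is built from the previous estimate. With linear features, this feedback can diverge on off-policy data [6], [7], whereas on-policy data make it contractive [7]. On-policy temporal difference learning still converges under compression with error feedback [8] and under adaptive quantization [9]. Other work studies how many gradient steps to spend on each target [10]–[12]. These analyses do not select samples by their effect on the loss.

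Gatsis [1] brought the decrease in loss, called the *performance gain*, to value iteration. That paper analyzes one regression stage of a theoretical scheme that knows the gain, and proposes a practical scheme that estimates it. It anticipates, without proof, that the full algorithm approaches a neighborhood of the desired weights.

This paper asks *whether discarding the updates that fail to improve the fit can itself cause divergence*. The setup, given in Section II, is the favorable on-policy one. Section III shows that the answer is yes for the theoretical scheme, identifies the chains on which it is safe, and determines its worst-case rate. Section IV shows that the practical scheme is stable for small steps, including on problems where the scheme it approximates diverges. Section V gives two explicit examples.

The closest earlier work is by D'Orazio et al. [13], who solve variational inequalities by reducing a sequence of regression losses by a fixed factor. Their deterministic convergence theorem requires a relative error below the ratio of the monotonicity and Lipschitz constants. With the standard constants for policy evaluation, this ratio is $(1-\gamma)/(1+\gamma)$. They also construct, in a min-max problem, a chosen sequence that reduces every loss and diverges. Here the threshold is found exactly for each chain, and the divergent sequences are produced by honest agents with independent samples.

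On the technical side, the energy function for reversible chains is that of Ollivier [14]. The upper bound on the rate is a small-gain argument [15] with exponential weights, as in [16]. Related numerical range conditions appear in the study of alternating projections [17].

## II. Problem Setup

The architecture is that of [1]. A server holds the weights of an approximate value function. Each of $M$ agents observes transitions, computes a gradient, and either sends it or stays silent.

**Example 1 (Motivating scenario).** Several sensors monitor identical lightly damped oscillators under a fixed controller, in order to evaluate that controller. Suppose each sensor could tell with certainty whether its update improves the server's fit. Theorem 3 shows that acting on this knowledge can drive the weights to infinity.

### A. Mathematical problem formulation

A fixed policy induces a Markov kernel $P$ on a state space $X$, with cost $c(x)$ and discount factor $\gamma\in(0,1)$. The value function is approximated by $\phi(x)^\top w$, where $w\in\mathbb R^n$. A sample consists of $x\sim d$, its cost, and a successor $x_+\sim P(x,\cdot)$. All samples are independent. Two assumptions hold throughout.

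**Assumption 1.** The distribution $d$ is stationary for $P$.

This excludes the classical off-policy instability.

**Assumption 2.** The cost and features are square integrable, and $\Phi=\mathbb E\,\phi(x)\phi(x)^\top$ is positive definite.

Write $|\cdot|$ for the Euclidean norm and $\|w\|_\Phi^2=w^\top\Phi w$. Define

$$C=\mathbb E\,\phi(x)\phi(x_+)^\top,\qquad A=\Phi-\gamma C,\qquad B=\gamma\Phi^{-1}C .$$

Stationarity and Cauchy–Schwarz give $|u^\top Cv|\le\|u\|_\Phi\|v\|_\Phi$. Hence

$$\|Bv\|_\Phi\le\gamma\|v\|_\Phi,\qquad v^\top Av\ge(1-\gamma)\|v\|_\Phi^2. \tag{1}$$

The desired weights are $w^\star=A^{-1}\mathbb E\,\phi(x)c(x)$.

Given current weights $v$, a stage of value iteration fits $\phi^\top w$ to $c+\gamma P(\phi^\top v)$ in mean square. After subtracting its minimum, the loss is

$$J_v(w)=\|w-w^\star-B(v-w^\star)\|_\Phi^2 . \tag{2}$$

By (1), solving every stage exactly gives convergence to $w^\star$ at rate $\gamma$.

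### B. Gain-triggered value iteration

Stage $j$ freezes $v=v_j$, starts from $w_0=v$, and runs $N$ iterations. At iteration $k$, each agent draws $T$ samples and computes

$$g=\frac1T\sum_{t=1}^T\phi(x^t)\big(\phi(x^t)^\top w_k-c(x^t)-\gamma\phi(x_+^t)^\top v\big). \tag{3}$$

The server sets

$$w_{k+1}=w_k-\varepsilon\cdot(\text{average of the received gradients}), \tag{4}$$

where an empty average is zero. The stage ends with $v_{j+1}=w_N$.

The initialization of a stage is left open in [1]. We use the standard warm start, without which a silent stage would erase the estimate. As in the algorithm stated in [1], the weights are not projected onto a bounded set.

In the *theoretical scheme*, an agent transmits if and only if

$$J_v(w_k-\varepsilon g)-J_v(w_k)\le-\lambda_k. \tag{5}$$

In the *practical scheme*, it transmits if and only if

$$g^\top\big(I-\tfrac\varepsilon2\hat\Phi\big)g\ge\lambda_k,\qquad \hat\Phi=\frac1T\sum_{t=1}^T\phi(x^t)\phi(x^t)^\top . \tag{6}$$

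The thresholds are arbitrary numbers in an interval $[\underline\lambda,\bar\lambda]\subset(0,\infty)$, which covers the geometric schedule of [1]. Under *full communication*, every agent always transmits.

Call an iteration or a stage *active* if it contains a transmission. Since $J_v$ is convex, every active iteration of the theoretical scheme satisfies

$$J_v(w_{k+1})\le J_v(w_k)-\underline\lambda. \tag{7}$$

The problem is to determine what this progress within stages implies for the sequence $v_j$.

## III. Stability of the theoretical scheme

The answer depends on the numerical range of the chain,

$$W(P)=\Big\{\mathbb E\big[f(x)\overline{f(x_+)}\big]:\ f:X\to\mathbb C,\ \mathbb E|f(x)|^2=1\Big\}.$$

This set contains $1$ and lies in the closed unit disc. Call $P$ *positive* if $W(P)\subseteq[0,1]$. Equivalently, $P$ is reversible and its spectrum on $L^2(d)$ is nonnegative. Lazy random walks on undirected graphs are examples. For $\theta\in[0,1]$, define

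$$q(\theta)=\sup_{\mu\in W(P)}\big\{\gamma|\mu|+\theta\,|1-\gamma\mu|\big\}. \tag{8}$$

**Theorem 1 (Guarantees across stages).**

(a) *If $P$ is positive, then under the theoretical scheme $(v_j-w^\star)^\top A(v_j-w^\star)$ is nonincreasing. The number of active iterations, summed over all stages, is at most $(v_0-w^\star)^\top A(v_0-w^\star)/\underline\lambda$.*

(b) *For any chain and any communication rule, suppose that for some $\theta\in[0,1]$ and $\beta\ge0$,*

$$\mathbb E\,J_{v_l}(v_{l+1})\le\theta^2\,\mathbb E\,J_{v_l}(v_l)+\beta\qquad\text{for all } l<j. \tag{9}$$

*Then, for every $s>q(\theta)$,*

$$\mathbb E\|v_j-w^\star\|_\Phi^2\le\frac{s^2}{(s-q(\theta))^2}\Big(s^{2j}\|v_0-w^\star\|_\Phi^2+\beta\sum_{l=0}^{j-1}s^{2l}\Big). \tag{10}$$

Condition (9) is the descent condition of [13], in expectation and with an additive error. The constants in (10) do not depend on the features or on their number.

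For the converse, we allow the features to depend on an additional exogenous variable. A *lift* of $P$ is a chain $P\otimes R$, where $R$ is an independent, finite, positive chain with no zero transition probabilities. The added component leaves the original dynamics unchanged, and by Theorem 1(a) it is safe on its own. All lifts of $P$ have the same function $q$, as verified in Appendix B.

**Theorem 2 (Honest agents attain the worst case).** *Fix any chain $P$, any $\gamma,\theta\in(0,1)$, any $\varepsilon>0$, and any $q_0\in(0,q(\theta))$. Let $T=1$ and $c=0$, so that $w^\star=0$. There exist a lift of $P$, three bounded features with $0\prec\varepsilon\Phi\prec I$, and constants $\varrho>q_0$, $p\in(0,1)$, $\Gamma>0$, such that the following hold for all $M$, $N$ and thresholds.*

(a) *Under full communication, $\mathbb E|v_j|^2\to0$ geometrically from every $v_0$.*

(b) *Start the theoretical scheme at a positive multiple of $(1,0,0)$. Any stage with $\Gamma|v_j|^2\ge\bar\lambda$ is active with conditional probability $1-(1-p^2)^{MN}$, and if it is active then*

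$$J_{v_j}(v_{j+1})\le\theta^2J_{v_j}(v_j),\qquad |v_{j+1}|=\varrho\,|v_j|. \tag{11}$$

*In particular, if $q_0\ge1$ and $\Gamma|v_0|^2\ge\bar\lambda$, the weights diverge exponentially almost surely.*

The condition $0\prec\varepsilon\Phi\prec I$ is the one imposed on the features and stepsize in [1]. The same problem instance works for all $M$ and $N$, so neither more agents nor longer stages restore stability.

**Corollary 1 (Safe chains).** *Fix $\gamma$, $\varepsilon$, $M$, $N$ and the thresholds, and let $T=1$. The theoretical scheme is almost surely bounded for every lift of $P$, all features with $0\prec\varepsilon\Phi\prec I$, all costs and all initial weights if and only if $P$ is positive.*

Indeed, lifts of positive chains are positive, so Theorem 1(a) applies to them. If $P$ is not positive, some $\mu\in W(P)$ has $\gamma\mu\notin[0,1]$. Then $|\gamma\mu|+|1-\gamma\mu|>1$, so Theorem 2 applies with $q_0=1$ and $\theta$ close to one.

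The two theorems also show that $q(\theta)$ is the exact worst-case rate over lifts and features. Given $q_0<q(\theta)$, apply Theorem 2 with a slightly smaller $\theta$ and take $N$ large. For large $|v_0|$, condition (9) then holds with $\beta=0$ over any prescribed number of stages, while $\mathbb E|v_j|^2\ge q_0^{2j}|v_0|^2$.

The critical relative error of a stage is therefore

$$\theta^\star=\inf_{\mu\in W(P)}\frac{1-\gamma|\mu|}{|1-\gamma\mu|}. \tag{12}$$

Below $\theta^\star$, condition (9) gives geometric convergence to a mean-square error of order $\beta$. Above it, the theoretical scheme can satisfy (9) and diverge. The value $(1-\gamma)/(1+\gamma)$ is the smallest that (12) can take. For a reversible chain whose spectrum has minimum $-a\le0$, the threshold is $(1-\gamma a)/(1+\gamma a)$, which stays away from zero as $\gamma\to1$ whenever $a<1$.

**Remark 1 (Relation to the single-stage bound).** Theorem 1 of [1] has the form (9), with $\theta$ decaying geometrically in $N$ and with $\beta$ depending on the gradient covariance. There is no conflict with Theorem 2, because along a divergent trajectory that covariance grows from stage to stage.

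The construction behind Theorem 2 uses rare states with large features, and a particular initial direction. The next result shows that divergence needs neither. For small $h>0$, put

$$\Phi=\begin{bmatrix}2&0\\0&1\end{bmatrix},\quad S=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\quad D=\begin{bmatrix}3&1\\1&3\end{bmatrix},\quad C=\Phi-hS-\frac{h^2}2D,$$

and consider the noisy oscillator

$$x_+=C^\top\Phi^{-1}x+\xi,\qquad \xi\sim\mathcal N\big(0,\ \Phi-C^\top\Phi^{-1}C\big),\qquad\phi(x)=x. \tag{13}$$

**Theorem 3 (Divergence for all small stepsizes).** *Fix any batch size $T$. For all sufficiently small $h$, the system (13) is well defined and stable, with $d=\mathcal N(0,\Phi)$, and has the following property. For every $\gamma\in[1-h^2,1)$, every cost with a finite fourth moment, and every $M$, there are $\tau_0,a,K>0$ such that the theoretical scheme satisfies*

$$\Pr\Big(\liminf_{j\to\infty}\frac{\log|v_j|}{j}\ge a\varepsilon N\Big)\ge1-\frac{K\big(1+\sqrt{\bar\lambda/\varepsilon}\,\big)}{|v_0|} \tag{14}$$

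*whenever $\varepsilon N\le\tau_0$ and $v_0\neq0$.*

The mechanism is a parametric resonance. Under full communication the weights spiral slowly inward. The test (5) tilts the mean update by an amount that depends on the noise in the temporal difference error. This noise varies along the spiral, so the tilts do not cancel over a revolution.

## IV. Stability of the practical scheme

The estimate (6) is biased, and [1] gives no guarantee for it. For small steps, however, it has an advantage over the exact gain. Outside rare batches, it withholds only gradients of bounded size. The exact test keeps withholding gradients as large as the error itself.

**Theorem 4 (Stability on every chain).** *Suppose the features and cost have finite fourth moments, and fix $M$. Let $a=(1-\gamma)\lambda_{\min}(\Phi)$. There are $\tau_0,K>0$ such that, whenever $\varepsilon N\le\tau_0$, the practical scheme satisfies*

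$$\mathbb E|v_j-w^\star|^2\le\Big(1-\frac{a\varepsilon N}4\Big)^j|v_0-w^\star|^2+K(\varepsilon N+\bar\lambda) \tag{15}$$

*for all $T$, $j$ and $v_0$. Full communication satisfies (15) with $\bar\lambda=0$.*

Thus, on the system (13) with small steps, full communication and the practical scheme both approach a neighborhood of $w^\star$. Only the scheme that knows the true gain diverges.

**Remark 2.** The condition $\varepsilon\Phi\prec I$ alone does not make the practical scheme stable, even on a positive chain. The second example below shows this.

## V. Numerical results

Both examples use $T=1$ and $c=0$. The numbers are evaluations of closed-form expressions, not simulations.

The first example has bounded, perfectly conditioned features and $\gamma=0.999$. A point in the plane alternates between the circles of radius $1$ and $1.05$. It advances by $0.1$ radians on the way out and returns radially. Under $d$, the circles are equally likely and the angle is uniform. The features are the two coordinates, so $\Phi\approx0.5256\,I$.

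Identify the plane with $\mathbb C$ and write $u\cdot a=\operatorname{Re}(u\bar a)$. By rotational symmetry, it suffices to examine $w=v=1$. There $g=u\,(u\cdot a_l)$, where $u$ is uniform on the unit circle, $l$ is uniform on $\{1,2\}$, and

$$a_1=1-1.05\gamma e^{-0.1\mathrm i}\approx-0.04371+0.10472\,\mathrm i,\qquad a_2=1.05^2-1.05\gamma=0.05355 .$$

The mean gradient is $Av=(a_1+a_2)/4$, so $\|A\|\approx0.0263$. Its unit direction $b$ has $\operatorname{Re}b\approx0.09356$, and it makes angles $t_1\approx0.4891$ and $t_2\approx1.4771$ with $a_1$ and $a_2$. Integrating over the arcs where $(u\cdot a_l)(u\cdot b)>0$ gives

$$\mathbb E\big[g\,\mathbf 1\{g\cdot Av>0\}\big]=\frac1{4\pi}\sum_{l=1}^2\big[(\pi-t_l)a_l+|a_l|\sin(t_l)\,b\big]. \tag{16}$$

The real part of the sum is approximately $-0.1159+0.0891+0.0100=-0.0168$. So the average update moves the weights inward, while the average improving update moves them outward. Lemma 1 in the Appendix applies with $U(v)=1/|v|$, and the theoretical scheme diverges as in (14).

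In the second example successive states are independent, so the chain is positive. A single feature equals $1/2$ with probability $3/4$ and equals $3/2$ otherwise. Take $\gamma=0.8$, $\varepsilon=1$, $M=N=1$ and a threshold $\lambda$. Then $\varepsilon\Phi=3/4$ and $J_v(w)=\frac34(w-0.6v)^2$. Each transmission multiplies the weight by one of four factors. The last two columns below apply when $|v|$ is large.

| $\phi(x),\ \phi(x_+)$ | Probability | Factor | Sent by (5) | Sent by (6) |
|---|---|---|---|---|
| $1/2,\ 1/2$ | $9/16$ | $0.95$ | yes | yes |
| $1/2,\ 3/2$ | $3/16$ | $1.35$ | no | yes |
| $3/2,\ 1/2$ | $3/16$ | $-0.65$ | no | no |
| $3/2,\ 3/2$ | $1/16$ | $0.55$ | yes | no |

Full communication multiplies $\mathbb E v_j^2$ by $0.9475$ at each stage. The theoretical scheme never increases $|v_j|$.

For the practical scheme, define $v_c>0$ by $\frac78(0.35v_c)^2=\lambda$. The factor $1.35$ is sent whenever $|v|\ge v_c$, and the factor $0.95$ only when $|v|\ge7v_c$. If $|v_0|\ge v_c$, then $|v_j|\ge v_c$ for all $j$, and $\log|v_j|$ dominates a random walk with drift $\frac3{16}\log(0.95^3\cdot1.35)\approx0.027$. The practical scheme therefore diverges almost surely.

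## VI. Concluding remarks

An update that improves the current Bellman regression can still harm value iteration, even on-policy. Over lifts and features, the exact gain test is safe precisely on positive chains, and (12) gives the accuracy needed on all others. The estimated test is safe on every chain when the steps are small. It remains open whether a fixed problem can diverge for all small stepsizes when the discount factor is small, and how the characterization changes if lifts are not allowed.

## Appendix

Auxiliary symbols are local to each proof.

### A. Proof of Theorem 1

(a) Positivity makes $C$ symmetric and positive semidefinite. Let $\mathcal E(w)=(w-w^\star)^\top A(w-w^\star)$ and $\Delta=w-v$. Since $\Phi(I-B)=A$, expanding (2) gives

$$J_v(w)-J_v(v)=2\Delta^\top A(v-w^\star)+\Delta^\top\Phi\Delta=\mathcal E(w)-\mathcal E(v)+\gamma\Delta^\top C\Delta .$$

By (7), each stage therefore lowers $\mathcal E$ by at least $\underline\lambda$ times its number of active iterations. Both claims follow because $\mathcal E\ge0$.

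(b) Work in $\mathbb C^n$ with the inner product defined by $\Phi$, and write $q=q(\theta)$. For a unit vector $u$, decompose $Bu=zu+u_\perp$ with $u_\perp$ orthogonal to $u$. Then $z=\gamma u^*Cu\in\gamma W(P)$. In particular, the spectral radius of $B$ is at most $q$.

For $|\xi|=s$, definition (8) gives $|\xi-z|\ge s-|z|\ge(s-q)+\theta|1-z|$. Also,

$$\|(\xi I-B)u\|_\Phi^2=|\xi-z|^2+\|u_\perp\|_\Phi^2,\qquad\|(I-B)u\|_\Phi^2=|1-z|^2+\|u_\perp\|_\Phi^2 .$$

Since $\theta\le1$, every vector $u$ satisfies

$$\|(\xi I-B)u\|_\Phi^2\ge\theta^2\|(I-B)u\|_\Phi^2+(s-q)^2\|u\|_\Phi^2 . \tag{17}$$

Put $e_l=v_l-w^\star$ for $l\le j$, and continue the sequence by $e_{l+1}=Be_l$ for $l\ge j$. The series $\hat e(\xi)=\sum_{l\ge0}e_l\xi^{-l}$ converges uniformly on $|\xi|=s$, and

$$(\xi I-B)\hat e(\xi)=\xi e_0+\sum_{l<j}(e_{l+1}-Be_l)\xi^{-l}.$$

Apply (17) to $\hat e(\xi)$ and average over the circle. Using Parseval's identity and (2), and dropping nonnegative terms on the right, we obtain

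$$s^2\|e_0\|_\Phi^2+\sum_{l<j}s^{-2l}J_{v_l}(v_{l+1})\ge\theta^2\sum_{l<j}s^{-2l}J_{v_l}(v_l)+(s-q)^2s^{-2j}\|e_j\|_\Phi^2 .$$

All terms are integrable, by (9) and induction. Taking expectations and applying (9) yields (10). ∎

### B. Proof of Theorem 2

We first check that lifts preserve $q$. Expand a function on the lifted space in an orthonormal eigenbasis of $R$. The eigenvalues lie in $[0,1]$, so

$$W(P)\subseteq W(P\otimes R)\subseteq\operatorname{conv}\big(W(P)\cup\{0\}\big).$$

The function maximized in (8) is convex, and its value at $0$ is at most its value at $1\in W(P)$. Hence the supremum is unchanged.

In the construction, weights and features lie in $\mathbb C\times\mathbb R\cong\mathbb R^3$, with $u\cdot v=\operatorname{Re}(u\bar v)$ on $\mathbb C$. The aim is to make every active stage multiply the weights by one complex number $\zeta$.

*Step 1: the multiplier.* Simple functions are dense in $L^2(d)$. So there is a function $f$ with finitely many values and $\mathbb E|f|^2=1$ such that $z=\gamma\,\mathbb E[f(x)\overline{f(x_+)}]$ satisfies $|z|+\theta|1-z|>q_0$. The set

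$$\{\zeta:\ |\zeta|>q_0,\ |\zeta-z|<\theta|1-z|\}$$

is open and nonempty. Roots of unity of odd order are dense on the circle. Hence, for some root $\omega$ of odd order $m\ge3$, this set contains $\zeta=\varrho\omega$ for all $\varrho$ in an interval of positive numbers.

Put $\alpha=\zeta-1$ and $t_r=\operatorname{Re}(\alpha\omega^r)$, with indices modulo $m$. Choose $\varrho$ so that, for all $r$ and $r'$,

$$t_r\ne0,\qquad t_r\ne\gamma t_{r'},\qquad t_r\ne t_0\ \text{ if } r\ne0,\qquad\varrho t_r\ne\gamma t_{r'},\qquad\varrho t_r\ne t_0 . \tag{18}$$

Each condition excludes only the roots of a nonzero polynomial in $\varrho$. For the first three, the polynomial is $\varrho\operatorname{Re}(\omega\xi)-\operatorname{Re}\xi$ for some $\xi\ne0$, and it is nonzero because $\omega$ is not real. For the last two, the values at $\varrho=0$ are $\gamma\operatorname{Re}\omega^{r'}$ and $1$, and the former is nonzero because $m$ is odd.

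Since $\operatorname{Im}\omega^r\ne0$ for $r\ne0$, we can also fix a real $\nu$ so large that $t'_r=\operatorname{Re}((\alpha+\mathrm i\nu)\omega^r)$ satisfies

$$|t'_r|>(1+\varrho)\max_{r'}|t_{r'}|\qquad\text{for all } r\ne0.$$

Note that $t'_0=t_0$.

*Step 2: the lift and the features.* The lift adds two independent labels. The first, $\ell\in\{0,1\}$, flips with probability $\varpi\in(0,\frac12]$. Set $\psi=\sqrt2\,\mathrm i^\ell f(x)$, and let $\psi_+$ be its value at the successor. We use the identity

$$\psi\,(\psi_+\cdot u)=\tfrac12\big(\psi\bar\psi_+u+\psi\psi_+\bar u\big),$$

together with its version with $\psi$ in place of $\psi_+$. As real matrices, it gives $\mathbb E\,\psi\psi^\top=I$, and it shows that $B_0=\gamma\,\mathbb E\,\psi\psi_+^\top$ acts by

$$B_0u=(1-\varpi)zu+\mathrm i\varpi\gamma\,\mathbb E[f(x)f(x_+)]\,\bar u .$$

Fix $\varpi$ small enough that

$$|\zeta u-B_0u|<\theta\,|u-B_0u|\qquad\text{whenever }|u|=1 . \tag{19}$$

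The second label $y$ is redrawn independently at each transition. It takes each of $2m$ rare values $\mathsf a_r,\mathsf b_r$ with probability $p$, and each of the ordinary values $\pm1$ with probability $\frac12-mp$. The features are

$$\phi=\begin{cases}(\eta\psi,\ \sigma y),&y=\pm1,\\[2pt](L\alpha\omega^r,\ 0),&y=\mathsf a_r,\\[2pt]\big(\gamma^{-1}\big[L(\alpha+\mathrm i\nu)+(\varepsilon L)^{-1}\big]\omega^r,\ \Lambda\big),&y=\mathsf b_r.\end{cases}$$

The positive constants are chosen in the order $\sigma,\eta,L,\Lambda,p$. Put $\kappa=(1-\gamma^2)/24$ and fix $\sigma$ with $2\varepsilon\sigma^2<\kappa$. We require $\eta$ to be small enough that $2\varepsilon|\phi|^2<\kappa$ on ordinary states.

At $p=0$ we have $\Phi=\operatorname{diag}(\eta^2,\eta^2,\sigma^2)$, and the loss with frozen weights $(v,0)$ is

$$J^0_v(w,w_3)=\eta^2|w-B_0v|^2+\sigma^2w_3^2 .$$

This function tends to infinity with $|(w,w_3)|$ and does not involve $L$ or $\Lambda$.

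*Step 3: which samples pass the test.* Consider the $2m$ configurations $v=\omega^l$, $w\in\{v,\zeta v\}$, with both third coordinates zero. A sample proposes the step $-\varepsilon\delta\phi$, where $\delta=\phi^\top w-\gamma\phi_+^\top v$. There are finitely many proposals. We claim that each is zero or strictly increases $J_v^0$, except for the transition $\mathsf a_l\to\mathsf b_l$ at $w=v=\omega^l$.

Suppose first that both states are ordinary. Then $\delta=\eta\delta_0$, where $\delta_0$ ranges over a finite set independent of $\eta$. If $\delta_0\ne0$, the loss changes by

$$\varepsilon^2\sigma^4\delta_0^2\,\eta^2+O(\eta^4).$$

Fix $\eta$ so that all these changes are positive.

Suppose next that the origin is ordinary or has a label $\mathsf a_r$, and that the two states are not both ordinary. As $L\to\infty$, we have $\delta=L(o-o_+)+O(1)$, where:

- $o=0$ for an ordinary origin. For the origin $\mathsf a_r$, $o=t_{r-l}$ if $w=v$, and $o=\varrho t_{r-l-1}$ if $w=\zeta v$.
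- $o_+=0$ for an ordinary successor, $o_+=\gamma t_{r'-l}$ for $\mathsf a_{r'}$, and $o_+=t'_{r'-l}$ for $\mathsf b_{r'}$.

By (18) and the choice of $\nu$, the equality $o=o_+$ holds only for the exceptional transition. Every other step has length tending to infinity, so we can fix $L$ such that all of them increase $J_v^0$. For the exceptional transition, $\delta=-(\varepsilon L)^{-1}$ exactly, and the step leads from $v$ to $v+\alpha v=\zeta v$.

Finally, suppose the origin is $\mathsf b_r$. Neither $\delta$ nor any earlier proposal depends on $\Lambda$. If $\delta\neq0$, the step length tends to infinity with $\Lambda$. Fixing a large $\Lambda$ proves the claim.

By (19), the exceptional step satisfies $J_v^0(\zeta v,0)<\theta^2J_v^0(v,0)$. The proposals do not depend on $p$, and the loss is continuous in $p$. All these finitely many strict inequalities therefore persist for small $p>0$. Let $\Gamma>0$ be the least decrease in loss among the $m$ exceptional steps.

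Scaling $(v,w)$ by $t>0$ scales the proposals by $t$ and the losses by $t^2$. Consider a stage in which $v$ is a positive multiple of $\omega^l$ and $\Gamma|v|^2\ge\bar\lambda$. Nothing is sent until some agent samples $\mathsf a_l\to\mathsf b_l$, which has probability $p^2$ per sample. All agents that then transmit send the same gradient, the weights become $\zeta v$, and the rest of the stage is silent. If $\Gamma|v|^2<\bar\lambda$, the stage still ends at $v$ or $\zeta v$. This proves (b), with the divergence following from the strong law of large numbers.

*Step 4: full communication.* At $p=0$,

$$\varepsilon\,\mathbb E|g|^2\le2\varepsilon\max_{y=\pm1}|\phi|^2\,\big(\|w\|_\Phi^2+\|v\|_\Phi^2\big).$$

These quadratic forms are continuous in $p$. So $p$ can be chosen small enough that, in addition, $0\prec\varepsilon\Phi\prec I$ and

$$\varepsilon\,\mathbb E|g|^2\le\kappa\big(\|w\|_\Phi^2+\|v\|_\Phi^2\big)\qquad\text{for all }v,w\in\mathbb R^3 . \tag{20}$$

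By convexity, the same bound holds for the average over agents.

Condition on the frozen weights $v$. Put $Q=I-\varepsilon\Phi$ and $H=\Phi(I-Q^N)^{-1}\succeq\Phi$. The mean of $w_k$ is $\bar w_k=Q^kv+(I-Q^k)Bv$. Convexity in each coordinate of an eigenbasis of $\Phi$, together with (1), gives

$$\|\bar w_k\|_\Phi^2\le2\|v\|_\Phi^2,\qquad\|\bar w_N\|_H^2\le\|v\|_H^2-(1-\gamma^2)\|v\|_\Phi^2 .$$

The fluctuation is $w_k-\bar w_k=-\varepsilon\sum_{l<k}Q^{k-1-l}\xi_l$, where the centered gradients $\xi_l$ are martingale differences. Moreover,

$$\varepsilon\sum_{l<N}\operatorname{tr}(HQ^{2l})\le\varepsilon\sum_{l<N}\operatorname{tr}(HQ^l)=\operatorname{tr}I=3 .$$

With $Y=\max_{k\le N}\mathbb E\|w_k\|_\Phi^2$, inequality (20) therefore yields

$$\mathbb E\|w_k-\bar w_k\|_H^2\le3\kappa\big(Y+\|v\|_\Phi^2\big).$$

Thus $Y\le2\|v\|_\Phi^2+3\kappa(Y+\|v\|_\Phi^2)$, which implies $Y\le3\|v\|_\Phi^2$. Consequently

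$$\mathbb E\|w_N\|_H^2\le\|v\|_H^2-(1-\gamma^2-12\kappa)\|v\|_\Phi^2=\|v\|_H^2-\tfrac12(1-\gamma^2)\|v\|_\Phi^2 .$$

Equivalence of norms gives (a). ∎

### C. Proof of Theorem 3

For $v\ne0$, let $g_0$ be the gradient (3) at $w_k=v$ with the cost removed, and define

$$\bar g(v)=\mathbb E\big[g_0\mid g_0^\top Av>0\big].$$

The conditioning event has positive probability because $\mathbb E g_0=Av\ne0$. The following criterion is proved in Appendix D.

**Lemma 1.** *Suppose the features and cost have finite fourth moments, $\|A\|\le\lambda_{\min}(\Phi)/8$, and $\Pr(g_0^\top Av=0)=0$ for all $v\ne0$. Suppose a positive $C^2$ function $U$ on $\mathbb R^n\setminus\{0\}$, positively homogeneous of degree $-1$, satisfies $\nabla U(v)^\top\bar g(v)>0$ for all $v\neq0$. Then for every $M$ there are $\tau_0,a,K>0$ such that (14) holds whenever $\varepsilon N\le\tau_0$.*

The noise covariance in (13) is $h^2(D-S^\top\Phi^{-1}S)+O(h^3)$. It is positive definite for small $h$, since $D\succeq2I$ and $S^\top\Phi^{-1}S\preceq I$. The matrix $\Phi$ solves the Lyapunov equation of (13). Hence the system is stable, its stationary law is $\mathcal N(0,\Phi)$, and $\mathbb E\,xx_+^\top=C$.

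Uniformly over $\gamma\in[1-h^2,1)$,

$$A=hS+O(h^2),\qquad G:=\operatorname{Cov}(x-\gamma x_+)=\gamma h^2D+(1-\gamma)^2\Phi=h^2D+O(h^4).$$

So the bound on $\|A\|$ in Lemma 1 holds for small $h$. Appendix E shows that ties have probability zero and that, with $y=Av$,

$$\bar g(v)=y+b_T(\kappa)\,\frac{|y|^2}{y^\top\Phi y}\,\Phi y,\qquad\kappa^{-2}=\frac{(v^\top Gv)(y^\top\Phi y)}{|y|^4}-1 . \tag{21}$$

Here $b_T$ is a smooth, positive, strictly decreasing function on $(0,\infty)$ that depends only on $T$.

Take $v=(\cos t,\sin t)$ and let $h\to0$. Uniformly in $t$ and $\gamma$, we have $\kappa\to\kappa(t)$, where

$$\kappa(t)^{-2}=(3+\sin2t)(1+\sin^2t)-1\ge1 .$$

Writing $b(t)=b_T(\kappa(t))$, we also have, uniformly,

$$\frac{(Sv)^\top\bar g(v)}h\to1+b(t),\qquad\frac{v^\top\bar g(v)}h\to-\,b(t)\,\frac{\sin t\cos t}{1+\sin^2t}.$$

Therefore

$$r(t):=-\frac{v^\top\bar g(v)}{(Sv)^\top\bar g(v)}\ \longrightarrow\ \frac{b(t)}{1+b(t)}\cdot\frac{\sin t\cos t}{1+\sin^2t}.$$

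For $0<t<\pi/2$ we have $\kappa(t)<\kappa(-t)$, so $b(t)>b(-t)$. Pairing $t$ with $-t$ shows that the limit, which has period $\pi$, has positive mean. Thus, for small $h$, the mean $\bar r$ of $r$ is positive and $(Sv)^\top\bar g(v)>0$ on the unit circle.

For $v$ with polar angle $t$, define

$$U(v)=\frac1{|v|}\exp\Big(-\int_0^t\big(r(t')-\bar r\big)\,dt'\Big).$$

The integral is periodic in $t$, so $U$ is well defined and smooth. On the unit circle,

$$\nabla U(v)^\top\bar g(v)=-U(v)\big[v+(r(t)-\bar r)Sv\big]^\top\bar g(v)=\bar r\,U(v)\,(Sv)^\top\bar g(v)>0 .$$

Lemma 1 completes the proof. ∎

### D. Proof of Lemma 1

Put $\tau=\varepsilon N$ and consider a stage with $|v|\ge\max(1,|w^\star|)$. By (7), $J_v(w_k)\le J_v(v)$, so $\|w_k-v\|_\Phi\le2J_v(v)^{1/2}$. Hence

$$|w_k-v|\le\frac{2\|A\|\,|v-w^\star|}{\lambda_{\min}(\Phi)}\le\frac{|v|}2 . \tag{22}$$

Let hats denote division by $|v|$. By (22), $|\hat g|$ is bounded by a fixed square-integrable function of the agent's batch. Minkowski's inequality then gives $\mathbb E|\hat w_k-\hat v|^2=O(\tau^2)$ for $k\le N$. The test (5) reads

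$$2\hat g^\top\Big(\Phi\hat w_k-\gamma C\hat v-\frac{Aw^\star}{|v|}\Big)-\varepsilon\,\hat g^\top\Phi\hat g\ge\frac{\lambda_k}{\varepsilon|v|^2}.$$

The conditional mean of $(\hat w_k-\hat w_{k+1})/\varepsilon$ is therefore a bounded function

$$F\Big(\hat v,\ \hat w_k,\ \varepsilon,\ \frac1{|v|},\ \frac{\lambda_k}{\varepsilon|v|^2}\Big).$$

The same test defines $F$ when its last three arguments are zero. By independence of the agents,

$$F_0(\hat v):=F(\hat v,\hat v,0,0,0)=\big[1-\Pr(g_0^\top A\hat v<0)^M\big]\,\bar g(\hat v).$$

Since ties have probability zero, dominated convergence shows that $F$ is continuous at every point $(\hat v,\hat v,0,0,0)$. By compactness of the unit sphere, this continuity is uniform in $\hat v$, and $\nabla U^\top F_0\ge2aU$ on the sphere for some $a>0$.

Summing over the iterations gives

$$\mathbb E[\hat w_N-\hat v]=-\tau\big(F_0(\hat v)+o(1)\big).$$

The error tends to zero as $\tau$, $1/|v|$ and $\bar\lambda/(\varepsilon|v|^2)$ do, uniformly in $\hat v$ and $N$. By (22), the Hessian of $U$ is uniformly bounded on the segment from $\hat v$ to $\hat w_N$. Taylor's theorem and homogeneity now give constants $\tau_0<1/a$ and $K_0$ such that

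$$\mathbb E[U(v_{j+1})\mid v_j]\le(1-a\tau)\,U(v_j)$$

whenever $\tau\le\tau_0$ and $|v_j|\ge r_0:=K_0\big(1+\sqrt{\bar\lambda/\varepsilon}\,\big)$.

Let $\varsigma$ be the first stage with $|v_j|<r_0$. Then $(1-a\tau)^{-(j\wedge\varsigma)}U(v_{j\wedge\varsigma})$ is a nonnegative supermartingale. Its maximal inequality yields

$$\Pr(\varsigma<\infty)\le\frac{\max_{|v|=1}U(v)}{\min_{|v|=1}U(v)}\cdot\frac{r_0}{|v_0|}.$$

The supermartingale is almost surely bounded. On $\{\varsigma=\infty\}$ this gives $1/|v_j|=O((1-a\tau)^j)$, and (14) follows. ∎

### E. Proof of (21)

Let $\delta=(x-\gamma x_+)^\top v$ and $s^2=v^\top Gv$. The pair $(x,\delta)$ is a nondegenerate Gaussian vector with $\mathbb E\,x\delta=y$ and $\mathbb E\,\delta^2=s^2$. Given $\delta$, the state $x$ has mean $y\delta/s^2$ and covariance $\Sigma=\Phi-yy^\top/s^2\succ0$.

Conditioning on the $T$ errors in a batch shows that, in distribution,

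$$Tg_0=\chi^2y+s\chi\,\Sigma^{1/2}Z .$$

Here $\chi$ has the chi distribution with $T$ degrees of freedom, and $Z$ is an independent standard Gaussian vector. Let $Z_1$ be the component of $Z$ along $\Sigma^{1/2}y$. Then $g_0^\top y>0$ exactly when $Z_1>-\kappa\chi$, where $\kappa=|y|^2/(s\sqrt{y^\top\Sigma y})$. This value agrees with (21), and ties have probability zero.

Let $\Psi$ be the standard normal distribution function. The conditioning event has probability $p(\kappa)=\mathbb E\,\Psi(\kappa\chi)$. Integrating over $Z$ gives

$$T\,\mathbb E\big[g_0\mathbf 1\{g_0^\top y>0\}\big]=\mathbb E[\chi^2\Psi(\kappa\chi)]\,y+\kappa\,\mathbb E[\chi\Psi'(\kappa\chi)]\Big(\frac{s^2}{|y|^2}\Phi y-y\Big).$$

The density of $\chi$ is proportional to $\chi^{T-1}e^{-\chi^2/2}$. Integration by parts and a change of scale give, respectively,

$$\mathbb E[\chi^2\Psi(\kappa\chi)]=Tp(\kappa)+\kappa\,\mathbb E[\chi\Psi'(\kappa\chi)],\qquad\mathbb E[\chi\Psi'(\kappa\chi)]=\frac{\mathbb E\chi}{\sqrt{2\pi}}(1+\kappa^2)^{-(T+1)/2}.$$

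Since $s^2/|y|^2=(1+\kappa^{-2})|y|^2/(y^\top\Phi y)$, we obtain (21) with

$$b_T(\kappa)=\frac{\mathbb E\chi}{T\sqrt{2\pi}\;p(\kappa)\,\kappa\,(1+\kappa^2)^{(T-1)/2}} .$$

The denominator is smooth, positive and strictly increasing in $\kappa$. ∎

### F. Proof of Theorem 4

Let $\tau=\varepsilon N\le\min(1,1/a)$ and condition on the frozen weights $v$. Put $e=v-w^\star$, $e_k=w_k-w^\star$ and $Z=1+|e|^2$. Write $\mathbb E_k$ for expectation given the history before iteration $k$. The constant $K$ may change from line to line, and it depends only on the problem and on $M$.

The moment assumptions give $\mathbb E_k|g|^2\le K(Z+|e_k-e|^2)$. The squared norm of the server's average is at most the sum of the agents' squared norms. Hence $d_k=(\mathbb E|e_k-e|^2)^{1/2}$ satisfies $d_{k+1}\le d_k+K\varepsilon(\sqrt Z+d_k)$ with $d_0=0$. It follows that

$$\mathbb E|e_k-e|^2\le K\tau^2Z,\qquad\mathbb E|g|^2\le KZ,\qquad\mathbb E|e_{k+1}-e_k|^2\le K\varepsilon^2Z .$$

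Let $p_k$ be the conditional probability that a given agent transmits, and put $\nu_k=\sum_{l=0}^{M-1}(1-p_k)^l\in[1,M]$. Since $\mathbb E_kg=Ae_k+\gamma C(e_k-e)$, independence of the agents gives

$$\mathbb E_k[e_{k+1}-e_k]=-\varepsilon\nu_k\,\mathbb E_k[g\,\mathbf 1_{\rm sent}]=-\varepsilon\nu_k(Ae_k+r_k),$$

where $r_k=\gamma C(e_k-e)-\mathbb E_k[g\,\mathbf 1_{\rm withheld}]$.

By (6), a withheld gradient satisfies $|g|^2\le2\bar\lambda$ unless $\varepsilon\operatorname{tr}\hat\Phi>1$. By Markov's inequality, the latter event has probability at most $\varepsilon\operatorname{tr}\Phi$. Cauchy–Schwarz therefore gives

$$\big|\mathbb E_k[g\,\mathbf 1_{\rm withheld}]\big|^2\le4\bar\lambda+2\varepsilon\operatorname{tr}\Phi\;\mathbb E_k|g|^2 ,$$

so $\mathbb E|r_k|^2\le K(\tau Z+\bar\lambda)$. Under full communication nothing is withheld, and this bound holds with $\bar\lambda=0$.

By (1) and Young's inequality,

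$$-2\nu_k\,e_k^\top(Ae_k+r_k)\le-a|e_k|^2+\frac Ma|r_k|^2 .$$

Consequently $\mathbb E|e_{k+1}|^2\le(1-a\varepsilon)\,\mathbb E|e_k|^2+K\varepsilon(\tau Z+\bar\lambda)$. Iterating over the stage gives

$$\mathbb E|e_N|^2\le\Big(1-\frac{a\tau}2+K\tau^2\Big)|e|^2+K\tau(\tau+\bar\lambda).$$

Choose $\tau_0$ so that $K\tau_0\le a/4$. Iterating over the stages proves (15). ∎
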